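# Matching Bounds for Recovery of Corrupted Labels from Nonadaptive Sum Queries with a Black-Box Learner: The Area under the Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrupted labels can be repaired by asking an expert for finite-field sums of the true labels. Existing bounds for this task ignore that labels can be learned from features. We consider a decoder that calls an arbitrary learner as a black box. The number of classes $K$ is a fixed prime, the expert answers correctly, and all queries are chosen in advance from a known learning curve $L(t)$, which bounds the base-$K$ cross-entropy after training on $t$ random clean labels. Let $A=\sum_t L(t)$. For every fixed $\eta>0$, we show that $(1+\eta)A+\mathrm{polylog}\,N$ sum queries recover all $N$ labels with probability $1-\eta$. Decoding takes polynomial time if the curve holds with high probability, and quasi-polynomial time if it holds only on average. Conversely, a scheme that works for every such learner with $\exp(o(A/\ln N))$ calls needs $(1-O(\eta))A-\mathrm{polylog}\,N$ queries, even if the queries are nonlinear. We also show that a Boolean concept class with efficient evaluation admits polynomial-time recovery from polylogarithmically many sum queries if and only if it is efficiently PAC learnable.

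**Keywords:** corrupted label; query testing; learning curve; Slepian–Wolf coding; sharp threshold

**MSC:** 68Q32; 94A29

## 1. Introduction

Large training sets are often labeled by crowd workers or automatic classifiers, and some of these labels are wrong. Seong [1] proposed to repair them with a finite query-testing scheme. A random binary matrix selects subsets of the $N$ samples, and an expert reports one sum over $\mathbb F_K$ for each subset. All queries are issued at once. Fano's inequality shows that the number of queries must be about the base-$K$ entropy of the corruption vector, which is linear in $N$ at a fixed corruption rate.

This analysis does not use the features. In supervised learning, however, a model trained on a few clean labels predicts many others, so far fewer queries should be enough. The difficulty is that a sum of many unknown labels gives a learner nothing to train on, and searching through all plausible labelings takes exponential time. We ask how many queries are needed when the decoder may train a model but may not search exhaustively.

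We answer this question for a fixed prime $K$, a reliable expert, and a learner used as a black box. Let $L(t)$ be a known nonincreasing bound on the held-out cross-entropy after training on $t$ random clean labels, and suppose that the queries are chosen from $L$ alone. Up to a factor $1\pm\eta$ and a polylogarithmic additive term, the answer is

$$A=\sum_{t=0}^{N-1}L(t).$$

Theorem 1 gives the lower bound, for arbitrary $K$-ary queries and decoders with small error that make $\exp(o(A/\ln N))$ calls. Theorem 2 attains it with the binary query matrices of [1]. Its decoder runs in polynomial time if the curve holds with high probability, and in quasi-polynomial time if the curve holds on average. No probabilistic model of the labels is assumed. The bound of [1] corresponds to a flat curve.

Section 4.4 draws three consequences.

- If only an upper bound $k$ on the area is known, the optimal number of queries in this model is about $k(1+\ln(N/k))$.
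- For Boolean classes of VC dimension $d$ with $\ln^2N\le d\ll N$, accessed through polynomially many calls to a consistency oracle, it is $\Theta(d\ln^2(N/d))$. Exhaustive search needs only $O(d\ln(N/d))$ queries.
- For efficiently evaluable Boolean classes, and with no black-box restriction, efficient recovery from few sum queries is equivalent to efficient PAC learning.

## 2. Related Work

Label recovery from XOR or sum queries is studied in [1–3] without features. Comparison queries [4] and region queries [5] can exploit a concept class to label a dataset with logarithmically many questions, but these questions are adaptive and depend on the features. The queries in [6] concern the label of one example.

The area under a learning curve is the prequential code length [7,8]. It is attained by an encoder that sees the features and runs the learner. Our expert only adds labels, as in Slepian–Wolf coding [9]. The closest efficient decoders that we know treat finite-state and hidden Markov models by decoding interleaved subsequences in turn [10,11]. We use this successive decoding idea for arbitrary learners and individual label vectors. Nested subsampling and hashing in shrinking rounds are borrowed from sparse recovery [12,13].

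Our lower bound telescopes over degraded side information, as in the Heegard–Berger problem [14] and the area theorem of coding theory [15]. Kapralov et al. [16] proved that finding $d$ positions where two strings differ takes $\Omega(d\ln^2(N/d))$ bits of one-way communication. The lower bound in our Corollary 2 is a list version of their result.

Curves that hold only on average lead to a threshold problem. Friedgut and Bourgain [17], Hatami [18], and Keevash et al. [19] showed that coarse thresholds of monotone properties are caused by small sets of coordinates. Lemma 3 is a counting version for functions that need not be monotone. Its proof adapts the derivation of Bourgain's theorem in [19], and uses small powers as in reverse hypercontractivity [20].

## 3. Finite Query-Testing Scheme with a Learner

### 3.1. Problem Statement

Let $K$ be a fixed prime, $N\ge3$, and $[N]=\{1,\dots,N\}$. Entropies and $\log$ are in base $K$. The true labels $\mathbf x\in\mathbb F_K^N$ and the corrupted labels $\mathbf c\in\mathbb F_K^N$ are arbitrary.

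A *learner* is a possibly randomized procedure with the features and $\mathbf c$ built in. A *call* supplies a set $S\subseteq[N]$ and labels $\mathbf u\in\mathbb F_K^S$, which need not be correct. The learner returns a *predictor* $P=(P_1,\dots,P_N)$, where each $P_i$ is a distribution on $\mathbb F_K$. The held-out loss of the call $(S,\mathbf x_S)$ is

$$\ell(S)=\frac1{N-|S|}\sum_{i\notin S}\log\frac1{P_i(x_i)}.\tag{1}$$

A *curve* is a nonincreasing function $L:\{0,\dots,N-1\}\to[1/N,1]$, and its *area* is $A=\sum_tL(t)$. The restriction on the range is harmless: uniform prediction has loss 1, and raising $L$ to $1/N$ adds at most 1 to the area.

An *instance* consists of $\mathbf x$, $\mathbf c$ and a learner. Let $S_t$ be a uniformly random subset of size $t$. We say that the instance follows $L$

- *on average* if $\mathbb E\,\ell(S_t)\le L(t)$ for all $t$;
- *with high probability* if $\Pr(\ell(S_t)>L(t))\le(\ln N)^{-2}$ for all $t$.

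A *scheme* uses $N,K,L$ and a random seed $\omega$ to choose $M$ queries, each a function $\mathbb F_K^N\to\mathbb F_K$. The response vector $\mathbf y$ consists of their values at $\mathbf x$. For *sum queries*,

$$\mathbf y=\mathbf Q\mathbf x,\qquad \mathbf Q\in\{0,1\}^{M\times N}.\tag{2}$$

Since $\mathbf c$ is known, this is equivalent to observing $\mathbf Q(\mathbf c-\mathbf x)$, as in [1].

The decoder receives $\omega,\mathbf y,\mathbf c$, calls the learner, and outputs $\hat{\mathbf x}$. Its error probability on an instance is $\Pr(\hat{\mathbf x}\ne\mathbf x)$. Running times count a call or an arithmetic operation as one step. Implied constants may depend on $K$ and on an accuracy parameter $\eta$, except in $O(\eta)$ and $O(\sqrt\eta)$, where they are absolute.

### 3.2. Decoding

Give each sample an independent uniform mark $\xi_i\in[0,1]$, and let $U_\tau=\{i:\xi_i\le\tau\}$. For thresholds $\tau_0<\dots<\tau_{J+1}=1$, define the batches

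$$R_j=U_{\tau_{j+1}}\setminus U_{\tau_j}.\tag{3}$$

The few labels in $U_{\tau_0}$ are queried individually. Every other query is supported in a single batch. At stage $j$, the decoder knows the labels on $U_{\tau_j}$. It obtains a predictor from the learner and uses it to solve the queries on $R_j$. Thus the decoding is sequential, although all queries are asked at once.

### 3.3. Collision Probability

**Lemma 1.** *If $\mathbf e\in\mathbb F_K^N$ has $d\ge1$ nonzero entries and $\mathbf q$ is uniform on $\{0,1\}^N$, then*

$$\Pr(\mathbf q\cdot\mathbf e=0)\le\min\{1/2,\ K^{-1}+\cos^d(\pi/K)\}.$$

**Proof of Lemma 1.** If $e_i\ne0$, at most one value of $q_i$ makes the sum zero once the other entries are fixed. This gives the first bound. By Fourier inversion, the probability equals $K^{-1}\sum_{a\in\mathbb F_K}\prod_i(1+z^{ae_i})/2$, where $z$ is a primitive $K$-th root of unity. Each factor with $ae_i\neq0$ has modulus at most $\cos(\pi/K)$. □

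## 4. Bounds on the Number of Queries

### 4.1. Lower Bound

Fano's inequality counts the information needed for one instance. We obtain more by showing that learners which improve at different training sizes need different information from the same responses.

**Theorem 1.** *For every $\eta>0$ there is $C=C(K,\eta)$ with the following property. Let $L$ be a curve of area $A$. Suppose that a scheme with $M$ arbitrary queries makes at most $T$ calls, and has error probability at most $P_E$ on every instance that follows $L$ in both senses. Then*

$$M\ge(1-P_E-\eta)A-C\ln N\,\bigl(\ln^3N+\ln(T+2)\bigr).\tag{4}$$

**Proof of Theorem 1.** We may assume that $\eta$ is small and $N$ is large, and it suffices to prove (4) with $O(\eta)$ in place of $\eta$.

*Noise levels.* Symmetric noise of rate $\gamma\le1-1/K$ equals 0 with probability $1-\gamma$, and is otherwise uniform on the nonzero elements. Write $H(\gamma)$ for its entropy. Put

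$$h_j=(1+\eta)^{-j},\qquad m(h)=|\{t:L(t)\ge h\}|,\qquad t_j=\lfloor(1-\eta)m(h_{j-2})\rfloor,$$

and define $\gamma_j$ by $H(\gamma_j)=h_j$. Let $J$ be the largest integer with $h_{J-2}\ge1/N$, so $J=O(\ln N)$.

The function $m$ is nonincreasing, and $\int_0^1m=A$. Also $h_j-h_{j+1}=(1+\eta)^{-3}(h_{j-3}-h_{j-2})$. Hence

$$\sum_{j=3}^Jt_j(h_j-h_{j+1})\ge\frac{1-\eta}{(1+\eta)^3}(A-2)-1.\tag{5}$$

Call level $j$ *large* if $t_j\gamma_j\ge\ln^2N$. Since $\gamma_j\ge N^{-2}$, we have $h_j=O(\gamma_j\ln N)$. The other levels therefore contribute $O(\ln^4N)$ to (5).

Let $\mathbf x$ be uniform. Independently of it, construct i.i.d. symmetric noise vectors $\mathbf s^j$ of rate $\gamma_j$, for $3\le j\le J+1$, by

$$\mathbf s^j=\mathbf s^{j+1}+\mathbf n^j,$$

where $\mathbf n^j$ is fresh symmetric noise of a suitable rate. Put $\mathbf c^j=\mathbf x+\mathbf s^j$. The response vector $\mathbf y$ is the same at all levels.

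*The learner at a large level $j$.* The corrupted labels are $\mathbf c^j$. Say that a call $(S,\mathbf u)$ *succeeds* if $\mathbf u=\mathbf x_S$ and $S$ contains at least $(1-\eta)\gamma_jt_j$ corrupted samples and at least $(1-\eta)(1-\gamma_j)t_j$ uncorrupted samples. After a successful call, the learner returns point masses at $\mathbf x$. Otherwise it returns the default predictor, which gives probability $1-\gamma_j$ to $c_i^j$ and $\gamma_j/(K-1)$ to each other label.

With probability at least $1-1/N$, the total numbers of corrupted and uncorrupted samples are within a factor $1\pm\eta/4$ of their means. Fix such an outcome. Chernoff bounds for sampling without replacement [21] give the following, each with failure probability $e^{-\Omega(\ln^2N)}$.

- If $t\ge t_j$, the call $(S_t,\mathbf x_{S_t})$ succeeds, and its loss is zero.
- If $t<t_j$, there are at least $\eta N$ held-out samples, and at most a fraction $(1+\eta)\gamma_j$ of them are corrupted. The loss is then at most $(1+\eta)h_j$.

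The loss is always $O(\ln N)$. Thus the instance follows, in both senses, the curve

$$L_j(t)=\begin{cases}h_{j-2},&t<t_j,\\ 1/N,&t\ge t_j.\end{cases}\tag{6}$$

Since $L_j\le L$, it also follows $L$.

*Information in a successful call.* Run the decoder at level $j$, and append the call $([N],\hat{\mathbf x})$. Some call succeeds with probability at least $1-P_E-1/N$. Let $Z$ be the first successful call, or a blank symbol if there is none.

Every earlier reply is the default predictor. So $Z$ is determined by $\omega,\mathbf y,\mathbf c^j$ and an index that takes at most $T+2$ values. Consequently,

$$I(\mathbf y;\mathbf n^j\mid\mathbf c^j,\omega)\ge I(Z;\mathbf n^j\mid\mathbf c^j,\omega)-\log(T+2).\tag{7}$$

Because $\mathbf x$ is uniform, $(\mathbf c^j,\omega)$ is independent of $(\mathbf s^j,\mathbf n^j)$. The coordinates of $\mathbf n^j$ are independent, so

$$I(Z;\mathbf n^j\mid\mathbf c^j,\omega)\ge\sum_i\mathbb E\,D\bigl(P_{n_i^j\mid Z,\mathbf c^j,\omega}\,\big\|\,P_{n_i^j}\bigr).\tag{8}$$

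The variable $Z$ is a function of $(\mathbf s^j,\mathbf c^j,\omega)$. If $Z=(S,\mathbf u)$ and $i\in S$, then $Z$ and $\mathbf c^j$ determine $s_i^j$. The conditional law in (8) is then exactly $P_{n_i^j\mid s_i^j}$.

By symmetry, the corresponding divergence takes one value $d_0$ when $s_i^j=0$, and one value $d_1$ otherwise. These satisfy

$$(1-\gamma_j)d_0+\gamma_jd_1=I(n_i^j;s_i^j)=h_j-h_{j+1}.$$

The terms with $i\notin S$ are nonnegative. By the definition of success, (8) is therefore at least

$$(1-P_E-1/N)(1-\eta)\,t_j(h_j-h_{j+1}).\tag{9}$$

*Summing the levels.* Given $\omega$, the variables $\mathbf y\to\mathbf c^{j+1}\to\mathbf c^j$ form a Markov chain. Hence

$$\sum_jI(\mathbf y;\mathbf n^j\mid\mathbf c^j,\omega)=\sum_j\bigl[H(\mathbf y\mid\mathbf c^j,\omega)-H(\mathbf y\mid\mathbf c^{j+1},\omega)\bigr]\le M.\tag{10}$$

All terms are nonnegative. Applying (7)–(9) to the large levels and using (5) proves (4). □

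### 4.2. Upper Bound

In this subsection, $0<\eta\le1/10$. We first decode a single batch. Call a predictor *smooth* if all its probabilities are at least $1/(NK)$.

**Lemma 2.** *Let $N$ be large, $R\subseteq[N]$, and $k\ge0$. There are a random binary matrix supported on $R$, with at most $(1+O(\eta))k+O(\ln^3N)$ rows, and a polynomial-time algorithm with the following property. For every fixed $\mathbf x$ and smooth predictor $P$ with $\sum_{i\in R}\log(1/P_i(x_i))\le k$, the algorithm recovers $\mathbf x_R$ from $P$ and the responses with probability at least $1-N^{-2}$. The matrix does not depend on $P$.*

**Proof of Lemma 2.** We may assume $k\le N$, since otherwise each label can be queried directly. Call $\log(1/P_i(a))$ the *weight* of label $a$ at sample $i$. Weights lie in $[0,\lambda]$, where $\lambda=\log(NK)$. Put $b=D\lambda$ for a large constant $D$.

In a *round with $m$ buckets*, each sample of $R$ is placed independently in a uniform bucket. Each bucket receives $r=\lceil(1+3\eta)b\rceil$ uniformly random binary sum queries.

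For each bucket, the decoder lists all assignments to the still unknown labels that have total weight at most $(1+\eta)b$. Their probabilities sum to at most 1, so there are at most $K^{(1+\eta)b}=N^{O(1)}$ of them. Depth-first search lists them in polynomial time, pruning a partial assignment when its cheapest completion is too heavy. If exactly one listed assignment matches the responses, it is accepted.

Choose a constant $d$ with $K^{-1}+\cos^d(\pi/K)\le K^{-(1-\eta/2)}$. If all earlier decisions are correct, Lemma 1 bounds the probability of a false match in a bucket by

$$(NK)^d2^{-r}+K^{(1+\eta)b-(1-\eta/2)r}\le N^{-6}.\tag{11}$$

In the absence of false matches, a bucket is solved exactly when its *load*, the total weight of its unknown true labels, is at most $(1+\eta)b$.

Suppose that the total unknown weight is at most $mb$ before a round. Each load $Z$ is a sum of independent variables in $[0,\lambda]$ with mean at most $b$. For $\theta_1=\ln(1+\eta)/\lambda$, the usual Chernoff estimate gives

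$$\mathbb E\,e^{\theta_1(Z-(1+\eta)b)}\le e^{-\eta^2D/3}.$$

For $\theta=\eta^2/(6\lambda)\le\theta_1$, it follows that

$$\mathbb E\exp\bigl(\theta Z\,\mathbb 1_{Z>(1+\eta)b}\bigr)\le1+e^{\theta(1+\eta)b-\eta^2D/3}\le2.$$

Bucket loads are negatively associated [22]: the expectation of a product of nonnegative increasing functions of different loads is at most the product of the expectations. Therefore, for $D\geq12/\eta^3$,

$$\Pr(\text{remaining weight}>\eta mb)\le2^me^{-\eta^3Dm/6}\le e^{-m}.\tag{12}$$

Moreover, a given unknown label has weight at most $\lambda\le\eta b/2$. It is thus solved in this round with probability at least $1-e^{-\eta^2D/12}\ge1/2$.

Use $\lceil4\log_2N\rceil$ independent rounds. With $m_*=\lceil4\ln N\rceil$, their bucket counts are

$$m_0=\max\{m_*,\lceil k/b\rceil\},\qquad m_{i+1}=\max\{m_*,\lceil\eta m_i\rceil\}.$$

By (12), the required bound on the unknown weight holds before every round, except with probability $O(N^{-4}\ln N)$. The probability that it holds and some label survives all rounds is at most $N^{-3}$. There are $O(N)$ buckets in all, so (11) completes the error bound. Finally, the number of rows is $r\sum_im_i\le(1+O(\eta))k+O(\ln^3N)$. □

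If a curve holds only on average, a random training set may be poor with constant probability. For example, the learner may depend on one particular sample. The next lemma shows that a slightly larger training set, together with a few guessed labels, always removes this obstacle.

Let $\mu_\tau$ be the law of $U_\tau$, and let $\mathbb E_\tau$ denote expectation under it. For $p\le q$, define $\Theta_{p,q}g(U)=\mathbb E\,g(S)$, where $S$ keeps each element of $U$ independently with probability $p/q$.

**Lemma 3.** *There is $C=C(\eta)$ with the following property. Let $p>0$, $q=(1+\eta)^2p\le1-\eta$, and $0<\beta\le1/2$. Let $g:2^{[N]}\to[0,1]$ satisfy $\mathbb E_pg\ge\eta/3$. Then there is a set $B$ with $|B|\le\beta^{-C}$ such that*

$$\Pr_{U\sim\mu_q}\Bigl(\Theta_{p,q}g(U\cup B)\ge\exp(-\beta^{-C})\Bigr)\ge1-\beta.$$

The proof uses one published inequality. Write $f=\sum_Y\hat f(Y)\chi_Y$ in the orthonormal Fourier basis of $\mu_\tau$, and let $f^{\le k}$ be the part with $|Y|\le k$. The generalized influences are

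$$\mathrm{Inf}_Y(f)=\mathbb E_\tau\Bigl(\sum_{Y'\subseteq Y}(-1)^{|Y'|}f\bigl((U\setminus Y)\cup Y'\bigr)\Bigr)^2=\frac{\sum_{Y'\supseteq Y}\hat f(Y')^2}{(\tau(1-\tau))^{|Y|}}.$$

The global hypercontractive inequality of Keevash, Lifshitz, Long and Minzer [19] states that

$$\Bigl\|\sum_Y5^{-|Y|}\hat f(Y)\chi_Y\Bigr\|_4^4\le\|f\|_2^2\,\max_{Y\subseteq[N]}\mathrm{Inf}_Y(f).\tag{13}$$

It is stated there for $\tau\le1/2$, and extends to $\tau>1/2$ by taking complements.

We need the following consequence. Suppose that $\tau\le1-\eta$, $0\le h\le1$, and $\mathbb E_\tau h(U\cup B')\le\delta$ whenever $|B'|\le k$. Then

$$\|h^{\le k}\|_2^2\le\bigl((2500/\eta)^k\delta\bigr)^{1/3}\,\mathbb E_\tau h.\tag{14}$$

Indeed, fixing at most $k$ coordinates in any way leaves $h$ with mean at most $\eta^{-k}\delta$. So all generalized influences of $h^{\le k}$ are at most $(4/\eta)^k\delta$. Applying (13) to $\sum_{|Y|\le k}5^{|Y|}\hat h(Y)\chi_Y$ gives

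$$\|h^{\le k}\|_4^4\le(2500/\eta)^k\delta\,\|h^{\le k}\|_2^2.$$

Hölder's inequality gives $\|h^{\le k}\|_2^2\le(\mathbb E_\tau h)^{3/4}\|h^{\le k}\|_4$, and (14) follows.

**Proof of Lemma 3.** It suffices to obtain failure probability $16\beta$. We may assume $g>0$, by replacing $g$ with $\max(g,a)$ and letting $a\downarrow0$.

*Step 1: An extremal choice.* Put $p_1=(1+\eta)p$, $\kappa=\eta/(1+\eta)$, and $g_1=\Theta_{p,p_1}g$. An added element is discarded with probability $\kappa$, so $g_1(V\cup\{i\})\ge\kappa g_1(V)$.

For $\tau\in[p_1,q]$ and $B\subseteq[N]$, let $F_{\tau,B}=\Theta_{p_1,\tau}[g_1(\cdot\cup B)]$. The preceding inequality implies

$$\begin{aligned}F_{\tau,B}(U\cup B')&\ge\kappa^{|B'|}F_{\tau,B}(U),\\ F_{\tau,B\cup B'}(U)&\ge\kappa^{|B'|}\max\{F_{\tau,B}(U),F_{\tau,B}(U\cup B')\}.\end{aligned}\tag{15}$$

Set

$$\Lambda=3+\ln(1/\beta),\quad I=\frac{\Lambda}{\ln(1+\eta)},\quad k=\lceil30I/\eta\rceil,\quad\psi=\beta^{C_1},\quad\sigma=\beta^{C_2}\le\tfrac14,$$

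where $C_1,C_2$ will be chosen at the end. Let $W_{\tau,B}=1-F_{\tau,B}^\sigma$. Choose $(\tau,B)$ to minimize

$$\ln(\mathbb E_\tau W_{\tau,B}^2+\beta)+\mathbb E_\tau W_{\tau,B}+I\ln(\tau/p_1)+\psi|B|.\tag{16}$$

The value at $(p_1,\emptyset)$ is at most 2, and the first two terms always total at least $\ln\beta$. Hence $\tau<q$ and $|B|\le\Lambda/\psi$. We drop the subscripts at this minimizer.

*Step 2: Influences.* For a smooth convex function $\Gamma$, define

$$\Delta_i^\Gamma(U)=\Gamma(a)-\Gamma(b)-\Gamma'(b)(a-b)\ge0,\qquad a=F(U\setminus\{i\}),\quad b=F(U\cup\{i\}).$$

Then

$$\frac{d}{d\ln\tau}\,\mathbb E_\tau\Gamma(F_{\tau,B})=-\tau\sum_i\mathbb E\,\Delta_i^\Gamma.\tag{17}$$

To see this, vary the parameter of coordinate $i$ alone. Then $a$ is constant, $db/d\ln\tau=a-b$, and the average over that coordinate is $(1-\tau)\Gamma(a)+\tau\Gamma(b)$. Differentiating and summing over $i$ gives (17).

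Write $\Delta_i^1$ and $\Delta_i^2$ for the cases $\Gamma(z)=1-z^\sigma$ and $\Gamma(z)=(1-z^\sigma)^2$ on $(0,1]$. The right derivative of (16) at the minimizer is nonnegative, so

$$\tau\sum_i\mathbb E\,\Delta_i^1\le I,\qquad\tau\sum_i\mathbb E\,\Delta_i^2\le I(\mathbb EW^2+\beta).\tag{18}$$

Let $D_i(U)=W(U\setminus\{i\})-W(U\cup\{i\})$ and $r=a/b\le1/\kappa$. Direct calculation gives

$$D_i=b^\sigma(1-r^\sigma),\qquad\Delta_i^1=b^\sigma\bigl(1-r^\sigma-\sigma(1-r)\bigr),\qquad\Delta_i^2=D_i^2+2(1-b^\sigma)\Delta_i^1.$$

Let $G_i=D_i\,\mathbb 1_{1-r^\sigma\ge2\sigma}$. Then $0\le G_i\le1$ and $G_i\le2\Delta_i^1$.

If instead $1-r^\sigma<2\sigma$, then $r\in[1/16,1/\kappa]$. On this interval, Taylor's theorem gives

$$|1-r^\sigma|\le16\sigma|1-r|,\qquad 1-r^\sigma-\sigma(1-r)\ge\tfrac38\sigma\kappa^2(1-r)^2.$$

Thus $(D_i-G_i)^2\le O(\sigma)\Delta_i^1$ in all cases. From (18),

$$\tau\sum_i\|D_i\|_2^2\le I(\mathbb EW^2+\beta),\qquad\tau\sum_i\mathbb EG_i\le2I,\qquad\tau\sum_i\|D_i-G_i\|_2^2=O(\sigma I).\tag{19}$$

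*Step 3: Small sets have little effect.* Let $\nu=(k+1)\sigma\ln(1/\kappa)$ and $|B'|\le k+1$. By (15),

$$W(U\cup B')\le W(U)+\nu,\qquad W_{\tau,B\cup B'}(U)\le\min\{W(U),W(U\cup B')\}+\nu.$$

Replacing $B$ by $B\cup B'$ raises the first term of (16) by at most $2\nu/\beta$, and cannot lower the total. Hence

$$\mathbb EW-\nu-2\nu/\beta-(k+1)\psi\le\mathbb EW(U\cup B')\le\mathbb EW+\nu.$$

For $|B'|\le k$ and $i\notin B'$, we have

$$(1-\tau)\,\mathbb ED_i(U\cup B')=\mathbb EW(U\cup B')-\mathbb EW(U\cup B'\cup\{i\}).$$

Also $D_i\ge-\nu$, so $G_i\le D_i+\nu$. Since $G_i$ does not depend on coordinate $i$, every $B'$ with $|B'|\le k$ satisfies

$$\mathbb EG_i(U\cup B')\le\delta:=\bigl(5\nu/\beta+(k+1)\psi\bigr)/\eta.\tag{20}$$

*Step 4: The variance is small.* Splitting the Fourier expansion of $W$ at degree $k+1$ gives

$$\operatorname{Var}W\le\tau\sum_i\|D_i^{\le k}\|_2^2+\frac\tau k\sum_i\|D_i\|_2^2.$$

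Write $D_i=G_i+(D_i-G_i)$ in the first sum. Then (14), (19) and (20) yield

$$\operatorname{Var}W\le4I\bigl((2500/\eta)^k\delta\bigr)^{1/3}+O(\sigma I)+\frac\eta{30}(\mathbb EW^2+\beta).\tag{21}$$

Next, $\mathbb E_\tau F_{\tau,\emptyset}=\mathbb E_pg\ge\eta/3$. So $F_{\tau,\emptyset}\ge\eta/6$ with probability at least $\eta/6$. On that event, (15) gives

$$W\le\bar w:=\sigma\bigl(|B|\ln(1/\kappa)+\ln(6/\eta)\bigr).$$

It follows that $\mathbb EW\le\bar w+\sqrt{6\operatorname{Var}W/\eta}$, and therefore

$$\mathbb EW^2\le(15/\eta)\operatorname{Var}W+2\bar w^2.\tag{22}$$

The quantities $\Lambda,I,k$ are $O(\ln(1/\beta))$, so $(2500/\eta)^k=\beta^{-O(1)}$. Choose first $C_1$ and then $C_2$ large enough in terms of $\eta$. Then (21) and (22) give

$$\mathbb EW^2\le\tfrac12(\mathbb EW^2+\beta)+\tfrac12\beta,$$

that is, $\mathbb EW^2\le2\beta$.

Thus $F_{\tau,B}\ge2^{-1/\sigma}$ except with $\mu_\tau$-probability $8\beta$. Since $F_{q,B}=\Theta_{\tau,q}F_{\tau,B}$, Markov's inequality gives $F_{q,B}\ge2^{-1-1/\sigma}$ except with $\mu_q$-probability $16\beta$. Finally, by considering the event that all of $B$ is kept,

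$$\Theta_{p,q}g(U\cup B)=\Theta_{p_1,q}g_1(U\cup B)\ge(1+\eta)^{-|B|}F_{q,B}(U).$$

Both $|B|$ and $1/\sigma$ are $\beta^{-O(1)}$, which proves the lemma. □

We can now state the upper bound.

**Theorem 2.** *For every $\eta>0$ there is $C=C(K,\eta)$ such that every curve $L$ of area $A$ admits the following sum-query schemes, each with error probability at most $\eta$.*

*(a) For all instances that follow $L$ with high probability, a scheme with*

$$M\le(1+\eta)A+C\ln^4N,$$

*at most $C\ln N$ calls, and decoding time $N^C$.*

*(b) For all instances that follow $L$ on average, a scheme with*

$$M\le(1+\eta)A+C\ln^CN$$

*and decoding time $\exp(C\ln^CN)$.*

*In both cases, $\mathbf Q$ can be sampled in polynomial time, and the assumption on the loss is needed only for $t\le(1-1/C)N$.*

### 4.3. Proof of Theorem 2

We prove the bounds with $1+O(\sqrt\eta)$ in place of $1+\eta$, and then rescale $\eta$. For bounded $N$ we query every label, so let $N$ be large.

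In (3), take $\tau_j=(1+\eta)^j\ln^2N/N$ up to the last index $J$ with $\tau_J\le1-\sqrt\eta$, and set $\tau_{J+1}=1$. Thus $J=O(\ln N)$. Reserve $\lceil2\ln^2N\rceil$ individual queries for $U_{\tau_0}$. These suffice except with probability $N^{-2}$. We analyze stage $j$ as if the decoder were handed the correct labels on $U_{\tau_j}$, and then take a union bound over the stages.

*Obtaining a predictor.* Put $p_j=\tau_j/(1+\eta)^2$ and $t_j=\lfloor(1-\eta)p_jN\rfloor$. Say that a correctly labeled call on $S$ is *good* if

$$t_j\le|S|\le(1-\eta)N\quad\text{and}\quad\ell(S)\le(1+\eta)L(t_j).$$

For $S\sim\mu_{p_j}$, the size condition fails with probability at most $N^{-2}$. Conditioned on its size, $S$ is uniform.

In case (a), the decoder trains on $U_{p_j}$. This call is good except with probability $(\ln N)^{-2}+N^{-2}$.

In case (b), let $g(S)$ be the probability, over the learner's coins, that the call on $S$ is good. Markov's inequality gives $\mathbb E_{p_j}g\ge\eta/3$. Apply Lemma 3 with $q=\tau_j$ and $\beta=(\ln N)^{-2}$, and let $b_*=\beta^{-C}$ with the constant of that lemma.

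The decoder tries every set $B$ with $|B|\le b_*$ and every assignment to its unknown labels. For each choice it makes $\lceil2e^{b_*}\ln N\rceil$ calls. These are on independent random subsets of $U_{\tau_j}\cup B$, each keeping an element with probability $p_j/\tau_j$. By Lemma 3, some call is good except with probability $\beta+N^{-2}$. The total number of calls is $\exp(\ln^{O(1)}N)$.

*Decoding the batch.* After each call, the decoder replaces $P_i$, for $i\in S$, by the point mass at the supplied label. It then replaces every $P_i$ by $(1-1/N)P_i+1/(NK)$. This makes the predictor smooth and adds at most 2 to its total loss. After a good call, the total loss on $[N]$ is therefore at most $(1+\eta)(N-t_j)L(t_j)+2$.

Condition on $U_{\tau_j}$ and on the first good predictor of this stage. Each sample outside $U_{\tau_j}$ lies in $R_j$ independently with probability $(\tau_{j+1}-\tau_j)/(1-\tau_j)$, and has loss at most $\log(NK)$. By a Chernoff bound, except with probability $N^{-2}$, the loss on $R_j$ is at most

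$$k_j=(1+\eta)^2\,\frac{\tau_{j+1}-\tau_j}{1-\tau_j}\,(N-t_j)L(t_j)+O(\ln^2N).\tag{23}$$

This budget depends only on $N,K,L,\eta$. We assign to $R_j$ an independent matrix from Lemma 2 with $k=k_j$. With the good predictor, its algorithm recovers $\mathbf x_{R_j}$ except with probability $N^{-2}$.

In case (b), the decoder does not know which predictor is good. It runs the algorithm on all of them and obtains a list of $\exp(\ln^{O(1)}N)$ candidates. We add $\ln^{O(1)}N$ independent random sum queries on $R_j$. By Lemma 1, these reject every wrong candidate except with probability $N^{-2}$.

Each stage fails with probability $O((\ln N)^{-2})$. The total error probability is therefore $O(1/\ln N)\le\eta$.

*Counting the queries.* Since $1-\tau_j\ge\sqrt\eta$, we have $(N-t_j)/(1-\tau_j)\le(1+O(\sqrt\eta))N$. There is also $\rho=1-O(\sqrt\eta)$ such that $t_j\ge\lfloor\rho\tau N\rfloor$ for all $j\le J$ and $\tau\in[\tau_j,\tau_{j+1}]$. Because $L$ is nonincreasing,

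$$N\sum_j(\tau_{j+1}-\tau_j)L(t_j)\le N\int_0^1L(\lfloor\rho\tau N\rfloor)\,d\tau\le A/\rho.$$

Together with (23) and Lemma 2, this gives $(1+O(\sqrt\eta))A+O(\ln^4N)$ queries in case (a). Case (b) uses $\ln^{O(1)}N$ more. □

### 4.4. Discussion

Suppose that $A\ge N^a$ for some fixed $a>0$. Then the additive terms in Theorems 1 and 2 are negligible for quasi-polynomial decoders, and the leading constants match as $\eta\to0$. For example, a power law $L(t)=(t+1)^{-b}$ with $0<b<1$ costs about $N^{1-b}/(1-b)$ queries.

Theorem 2 also covers learners that output labels rather than probabilities. If the held-out error rate is bounded by a nonincreasing $\varepsilon(t)\le1-1/K$, give probability $1-\varepsilon(t)$ to the predicted label and divide the rest equally. The loss is affine and nondecreasing in the error rate, so it is bounded by $H(\varepsilon(t))$. A learner that only repeats labels corrupted at rate $\gamma$ has area $NH(\gamma)$, which is the entropy bound of [1].

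The next result gives the cost of not knowing the shape of the curve.

**Corollary 1.** *Let $1\le k\le N$, and require one scheme to work for all instances that follow some curve of area at most $k$. Then Theorems 1 and 2 hold with $A$ replaced by $k(1+\ln(N/k))$.*

**Proof of Corollary 1.** Every such curve lies below $L^*(t)=\min\{1,k/(t+1)\}$, whose area is $k(1+\ln(N/k))+O(1)$. This gives the upper bound.

For the lower bound, apply the proof of Theorem 1 to $L^*$. Its instances follow the curves (6), whose areas are at most $(1-\eta)k+1$. This is at most $k$ when $k\geq1/\eta$, and for smaller $k$ the bound is trivial. □

The factor $1+\ln(N/k)$ is a computational cost. For a deterministic learner, predicting the labels one by one in random order defines a distribution on $\mathbb F_K^N$. If the instance follows a curve of area $k$ on average, Jensen's inequality gives $\mathbf x$ probability at least $K^{-k}$. With unlimited calls, the decoder can list the at most $K^k$ such vectors. Lemma 1 then shows that $(1+\eta)k+O(\ln N)$ sum queries suffice.

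Now let $K=2$. A *consistency oracle* for $\mathcal H\subseteq\{0,1\}^N$ takes $(S,\mathbf u)$ and returns a member of $\mathcal H$ that agrees with $\mathbf u$ on $S$, or reports that there is none.

**Corollary 2.** *There is $c_0>0$ such that the following holds for large $N$ and $\ln^2N\le d\le c_0N$. Consider schemes whose queries are chosen from $N$ and $d$ alone. Require error at most $1/3$ for every class $\mathcal H$ of VC dimension at most $d$, every consistency oracle for it, and every $\mathbf x\in\mathcal H$. Then $O(d\ln^2(N/d))$ sum queries suffice with polynomial decoding time. Conversely, $\Omega(d\ln^2(N/d))$ binary queries are necessary with at most $(N/d)^{c_0d}$ oracle calls.*

**Proof of Corollary 2.** Hanneke's learner [23] makes polynomially many consistency calls. From $t$ independent examples, it has error $O((d+\ln(1/\delta))/t)$ with probability $1-\delta$. A random $t$-subset can simulate $t$ independent uniform draws from $[N]$. Take $\delta=(\ln N)^{-2}$. For $t\le(1-1/C)N$, the held-out error is then $O(d/t)$. Theorem 2(a) applies with

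$$A=\sum_tH\bigl(\min\{1/2,O(d/t)\}\bigr)=O(d\ln^2(N/d)).$$

For the lower bound, repeat the proof of Theorem 1 with $\gamma_j=2^{-j}$ for $2\le j\le\log_2(N/(2d))$. Let $\mathcal H$ consist of $\mathbf x$ and the Hamming ball of radius $d-1$ around $\mathbf c^j$. Its VC dimension is at most $d$. The oracle answers with $\mathbf c^j$ overwritten by $\mathbf u$ whenever that vector lies in the ball.

A call now succeeds if it is correctly labeled and contains at least $d$ corrupted samples. Replies to all other calls are determined by $\mathbf c^j$ and the call. Here

$$\Pr(n_i^j=1\mid s_i^j=1)\ge1/2,\qquad \Pr(n_i^j=1)\le2^{-j},$$

so $d_1\ge j/2-1$. Some call succeeds with probability at least $1/2$. By (7), (8) and (10),

$$M\ge\sum_j\Bigl[\frac d2\Bigl(\frac j2-1\Bigr)-\log_2(T+2)\Bigr]=\Omega(d\ln^2(N/d)).\qquad\square$$

By Sauer's lemma and Lemma 1, exhaustive search needs only $d\log_2(eN/d)+2$ queries. The gap in Corollary 2 is therefore also computational.

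Our last result places no black-box restriction on the decoder.

**Corollary 3.** *Let $\mathcal H_n$ be a class of Boolean concepts on $\{0,1\}^n$ with polynomial-size descriptions and polynomial-time evaluation. The following are equivalent, where recovery means success with probability at least $2/3$ for every concept.*

1. *The class is PAC learnable in polynomial time, possibly improperly.*
2. *For every $N$, the labels of any $N$ given feature vectors can be recovered in time $\mathrm{poly}(n,N)$ from $\mathrm{poly}(n,\ln N)$ sum queries, sampled efficiently and independently of the data.*
3. *For some polynomial $N=N(n)$, the labels of any $N$ given feature vectors can be recovered in polynomial time from $N-2$ binary queries. These may be adaptive, may depend on the features, and may be any polynomial-size circuits of the labels.*

**Proof of Corollary 3.** Assume statement 1. By Schapire's boosting theorem [24], an efficient learner attains error $\varepsilon$ with confidence $1-\delta$ from $\mathrm{poly}(n,\ln(1/\varepsilon),\ln(1/\delta))/\varepsilon$ examples. Its error curve is thus $\mathrm{poly}(n,\ln N)/t$, and statement 2 follows from Theorem 2(a) as in Corollary 2. Statement 2 implies statement 3 by taking a sufficiently large polynomial $N(n)$.

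Assume statement 3. Given features and a proposed label vector $\mathbf u$, answer the queries according to $\mathbf u$, and accept if the decoder returns $\mathbf u$. Labels produced by a concept are accepted with probability at least $2/3$. Uniformly random labels are accepted with probability at most $1/4$, since each choice of coins allows at most $2^{N-2}$ outputs.

Vadhan [25] proved that such a polynomial-time test, which separates realizable labels from random labels on every list of $N(n)$ feature vectors, implies polynomial-time PAC learnability. This gives statement 1. □

## 5. Conclusions

We determined the leading-order number of nonadaptive queries needed to recover corrupted labels with a black-box learner and a known learning curve. For a fixed prime number of classes and a reliable expert, it is the area under that curve, up to polylogarithmic additive terms. Plain sums attain this value, and arbitrary queries cannot improve it unless the decoder makes exponentially many calls in $A/\ln N$.

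Several questions remain. The lower bound does not cover queries designed after inspecting the features, or decoders that exploit the internal structure of a particular learner. We do not restrict the number of samples in a query, and the exponents in our running times grow as $\eta$ decreases. We also have not determined whether quasi-polynomial time is necessary for curves that hold only on average.
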